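\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Counting the winning replies in a two-player voting game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and then Bob choose a point of $\R^d$, and each of finitely many voters supports the nearer candidate. Call a line through Alice's point uneven if it has different numbers of voters on the two sides of that point. It is known, by the Sylvester--Gallai theorem, that Bob has a winning reply whenever the uneven lines are not coplanar. We show that, under the same hypothesis, at least a proportion $c/d^3$ of his replies win, where $c>0$ is an absolute constant. Here a reply is a small step away from Alice in a generic direction, and two replies are identified if they divide the voters on the uneven lines in the same way. No general position assumption is made. For all large $m$, we also find the least number of winning replies when there are $m$ uneven lines, not all coplanar: it is $(m-3)/2$ for odd $m$ and $m/2$ for even $m$. The main step is to show that, for any finite non-collinear set of red and blue points in the plane, a fixed positive proportion of the connecting lines contain either an even number of points or two consecutive points of the same colour.
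\end{abstract}

\section{Introduction}

Let $S$ be a finite subset of $\R^d$, whose elements are called \emph{voters}. We consider the following game, studied by Stylianou \cite{Sty}. Alice announces a point $a\in\R^d$, and Bob answers with a point $b$. Her score $V_A$ is the number of voters strictly nearer to $a$ than to $b$ in the Euclidean metric, and his score $V_B$ is the number strictly nearer to $b$. Bob wins if $V_B>V_A$, and otherwise Alice wins.

The points at which Alice cannot be beaten are known as majority equilibria, or plurality points. Their description in terms of the lines through them goes back to Plott \cite{Plott}. They were studied algorithmically by Wu, Lin, Wang and Chao \cite{WLWC}, and by de Berg, Gudmundsson and Mehr \cite{BGM}, who find them in time $O(|S|\log|S|)$ for fixed $d$. Call a line through $a$ \emph{uneven} if its two open half-lines from $a$ contain different numbers of voters. The characterization in \cite[Theorems 1.2 and 1.3]{Sty} (see also \cite{BGM}) shows that, if Alice cannot be beaten at $a$, then the uneven lines all lie in one plane, in which their heavier and lighter halves alternate. The coplanarity is deduced from the Sylvester--Gallai theorem: if it fails, then some plane contains exactly two uneven lines, and Bob can exploit this plane.

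This argument finds one way for Bob to win. In this paper, we ask how many ways there must be. Take $a$ to be the origin, and let $l_1,\dots,l_m$ be the uneven lines. Let $v_i$ be a non-zero vector on the heavier half of $l_i$, and suppose that this half has $w_i\geq1$ more voters than the other. Put
\[
f(u)=\sum_{i=1}^m w_i\sgn\langle u,v_i\rangle \qquad (u\in\R^d),
\]
where $\sgn 0=0$.

\begin{obs}\label{obs:margin}
If $u$ is not orthogonal to any non-zero voter, and $b=\epsilon u$ for sufficiently small $\epsilon>0$, then $V_B-V_A=f(u)-|S\cap\{0\}|$. If Bob can win at all, then he can win with a move of this form.
\end{obs}

\begin{proof}
A voter $x$ is nearer to $b$ exactly when $\langle b,x\rangle>\|b\|^2/2$. For small $\epsilon$, Bob therefore gets the voters with $\langle u,x\rangle>0$ and Alice gets all the others. Summing over the lines through the origin gives the formula. If some $b$ wins, then more than half of the voters satisfy $\langle b,x\rangle\geq\|b\|^2/2>0$, so any generic $u$ close to $b$ will do.
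\end{proof}

We define a \emph{reply} to be a connected component of $\R^d\setminus(v_1^\perp\cup\dots\cup v_m^\perp)$. Thus two directions belong to the same reply when they divide the voters on the uneven lines in the same way; the other lines have no effect on the result. The function $f$ is constant on each reply, and we say that a reply is:
\begin{itemize}
\item \emph{Winning}, if $f>|S\cap\{0\}|$ on it.
\item \emph{Decisive}, if $|f|\geq2$ on it.
\end{itemize}
Let $R$ be the number of replies, $W$ the number of winning replies, and $K$ the number of replies with $f\geq2$. Then $W\geq K$. Since $f$ is an odd function, there are $2K$ decisive replies, and $W\leq R/2$.

In this language, the results quoted above say that $W\geq1$ when the uneven lines are not coplanar. We know of no earlier estimate of $W$. Our main result shows that, in any fixed dimension, the same hypothesis forces $W$ to be within a constant factor of its trivial upper bound.

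\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, if the uneven lines span a subspace of dimension $r\geq3$, then
\[
W\geq K\geq \frac{c}{r^3}\,R.
\]
\end{theorem}

The hypothesis is needed: when $r=2$, we can have $W=1$ with $R$ arbitrarily large (Remark \ref{rem:plane}). Our other two results bound $W$ in terms of the number of uneven lines.

\begin{theorem}\label{thm:mk}
There is an absolute constant $c'>0$ with the following property. If there are $m$ uneven lines, and the largest number of them in a plane is $m-k$, where $k\geq1$, then $W\geq K\geq c'mk$. If they span a three-dimensional subspace, then also $W\leq2mk$.
\end{theorem}

\begin{theorem}\label{thm:exact}
There exists $m_0$ such that the following holds for all $m\geq m_0$ and $d\geq3$. Among all choices of $S$ and $a$ in $\R^d$ that have exactly $m$ uneven lines, not all coplanar, the least value of $W$ is $(m-3)/2$ if $m$ is odd, and $m/2$ if $m$ is even.
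\end{theorem}

It is natural to try to prove these results by counting \emph{ordinary lines}, that is, lines containing exactly two points of a given set. Green and Tao \cite{GT} showed that $m$ non-collinear points in the plane have at least $m/2$ ordinary lines when $m$ is large, and quadratic bounds are known for point sets in space that are not concentrated on a plane \cite{Zeeuw,KL}. However, finite subgroups of cubic curves give planar sets of $m$ points with only $O(m)$ ordinary lines, in which every other connecting line contains exactly three points (see \cite{GT}). For the corresponding lines in $\R^3$, only $O(m)$ planes contain exactly two uneven lines, while Theorem \ref{thm:mk} gives $\Omega(m^2)$ winning replies.

We will therefore make use of the directions of the $v_i$. Bob can exploit any plane in which the heavier and lighter half-lines fail to alternate. In Section \ref{sec:three}, we show that in three dimensions a positive proportion of the planes are of this kind. In Section \ref{sec:higher}, we apply this around every face of codimension three of the arrangement $\{v_i^\perp\}$. We must then rule out that a few large replies account for all the non-alternating planes. For this we prove a zone theorem whose bound depends on the actual number of regions, rather than on the number of hyperplanes. Theorems \ref{thm:mk} and \ref{thm:exact} are proved in Section \ref{sec:few}.

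\section{Alternating planes in three dimensions}\label{sec:three}

Let $v_1,\dots,v_m$ be pairwise non-parallel vectors. From now on, a \emph{plane} will mean a linear subspace spanned by two of them. For a plane $\Pi$, let $|\Pi|$ be the number of $v_i$ that it contains, and put
\[
g_\Pi(u)=\sum_{v_i\in\Pi}\sgn\langle u,v_i\rangle,\qquad g(u)=\sum_{i=1}^m\sgn\langle u,v_i\rangle .
\]
We say that $\Pi$ is \emph{alternating} if $|g_\Pi(u)|\leq1$ for all $u$.

The function $g_\Pi$ is odd, and depends only on the orthogonal projection of $u$ onto $\Pi$. The rays in $\Pi$ orthogonal to the vectors $v_i\in\Pi$ cut $\Pi$ into $2|\Pi|$ sectors. The values of $g_\Pi$ on neighbouring sectors differ by exactly $2$, and its value on the ray between them is their average. If $\Pi$ is alternating, then the values on the sectors are alternately $1$ and $-1$. Opposite sectors have opposite values and are $|\Pi|$ steps apart, so we obtain the following.

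\begin{obs}\label{obs:alt}
If $\Pi$ is alternating, then $|\Pi|$ is odd, and so $|\Pi|\geq3$. Moreover, $g_\Pi(u)=0$ whenever $u$ is orthogonal to some $v_i\in\Pi$.
\end{obs}

For the rest of this section, suppose that the $v_i$ span $\R^3$. Write $\max_\Pi|\Pi|=m-k$, so that $k\geq1$, and let $I=\sum_\Pi|\Pi|$. We begin with a double count of pairs, of a kind that is standard for two-coloured point sets (see, for example, \cite{PP}). It already produces one non-alternating plane, without the Sylvester--Gallai theorem.

\begin{lemma}\label{lem:pairs}
If $u$ is not orthogonal to any $v_i$, then the sum of $g_\Pi(u)^2$ over the non-alternating planes is at least $I/6$.
\end{lemma}

\begin{proof}
Each pair of vectors lies in exactly one plane, so
\[
\sum_\Pi\big(g_\Pi(u)^2-|\Pi|\big)=g(u)^2-m\geq-m.
\]
Each vector lies in at least two planes, so $m\leq I/2$, and hence $\sum_\Pi g_\Pi(u)^2\geq I/2$. An alternating plane contributes $1\leq|\Pi|/3$ to this sum, so together these planes contribute at most $I/3$.
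\end{proof}

We will use two classical results, due to Szemer\'edi and Trotter \cite{ST} and to Beck \cite{Beck}, respectively. We state them for vectors; the usual statements are obtained by intersecting the lines $\R v_i$ with a generic affine plane.

\begin{theorem}\label{thm:classical}
There are absolute constants $\gamma>0$ and $0<\beta\leq1$ such that:
\begin{enumerate}
\item[(i)] For every $j\geq2$, at most $\gamma(m^2/j^3+m/j)$ planes satisfy $|\Pi|\geq j$.
\item[(ii)] There are at least $\beta mk$ planes. In particular, $I\geq2\beta mk$.
\end{enumerate}
\end{theorem}

The difficulty in using Lemma \ref{lem:pairs} is that a few planes, each containing a positive proportion of the vectors, might supply the whole sum. We will show that, unless there are many non-alternating planes, the signs in each such plane nearly cancel.

\begin{theorem}\label{thm:planes}
There is an absolute constant $c_1>0$ such that any finite set of pairwise non-parallel vectors spanning $\R^3$ has at least $c_1I$ non-alternating planes.
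\end{theorem}

\begin{proof}
Let $\Pi_0$ be a plane with $|\Pi_0|=m-k$. Any other plane contains at most one vector from $\Pi_0$, so at least half of its vectors lie outside $\Pi_0$. Each vector lies in at most $m-1$ planes. Hence $I\leq m-k+2k(m-1)\leq3mk$, and it is enough to find $\Omega(mk)$ non-alternating planes.

Suppose first that $k\leq m/4$. A vector $v_j\notin\Pi_0$ spans $m-k$ distinct planes with the vectors in $\Pi_0$, and at most $k-1$ of these contain a third vector. This gives at least $k(m-2k+1)\geq mk/2$ planes with $|\Pi|=2$, none of which is alternating.

Now suppose that $k>m/4$, so that $I\geq\beta m^2/2$. By Lemma \ref{lem:pairs} there is always a non-alternating plane, so we may assume that $m$ exceeds any given absolute constant. Let $\eta=\beta/250$ and $\epsilon=\min\{1/2,\eta^2/(32\gamma)\}$. By Theorem \ref{thm:classical}(i), the sum of $|\Pi|^2$ over the planes with $j\leq|\Pi|<2j$ is at most $4\gamma(m^2/j+mj)$. Taking $j=1/\epsilon,2/\epsilon,4/\epsilon,\dots$ while $j<\epsilon m$, we get
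\begin{equation}\label{eq:medium}
\sum_{1/\epsilon\leq|\Pi|<\epsilon m}|\Pi|^2\leq16\gamma\epsilon m^2\leq\eta^2m^2/2.
\end{equation}

Call a plane \emph{large} if $|\Pi|\geq\epsilon m$. Let $\mathcal N$ be the set of planes that are neither large nor alternating, and let $X=\sum_{\Pi\in\mathcal N}|\Pi|^2$. If $X>\eta^2m^2$, then \eqref{eq:medium} shows that $\mathcal N$ contains at least $\epsilon^2\eta^2m^2/2$ planes with $|\Pi|<1/\epsilon$, and we are done. We will therefore assume that $X\leq\eta^2m^2$, and derive a contradiction.

By Theorem \ref{thm:classical}(i), the number $t$ of large planes is bounded by an absolute constant. Two planes share at most one vector, so at most $t^2$ vectors lie in more than one large plane, and
\begin{equation}\label{eq:large}
\sum_{\Pi\text{ large}}|\Pi|\leq m+t^2\leq2m.
\end{equation}
Let $X_i$ be the sum of $|\Pi|$ over the planes in $\mathcal N$ that contain $v_i$, so that $\sum_iX_i=X$. Call the index $i$ \emph{tame} if $X_i\leq\eta m$ and $v_i$ lies in at most one large plane. At most $\eta m+t^2\leq2\eta m$ indices are not tame.

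For tame $i$, define $h_i$ as follows. If $v_i$ lies in no large plane, let $h_i=0$. If it lies in the large plane $P$, let $h_i$ be the common value of $|g_P|$ on the two rays of $P$ orthogonal to $v_i$. Whenever $u$ is orthogonal to $v_i$, we have
\[
g(u)=\sum_{\Pi\ni v_i}g_\Pi(u).
\]
Here the alternating planes contribute nothing, by Observation \ref{obs:alt}, and the planes in $\mathcal N$ contribute at most $X_i$ in absolute value. So, if $i$ is tame, and $u$ is orthogonal to $v_i$ but is not normal to a large plane containing $v_i$, then
\begin{equation}\label{eq:tame}
\big|\,|g(u)|-h_i\,\big|\leq\eta m.
\end{equation}

Fix a large plane $P$. At least $k>2\eta m$ vectors lie outside $P$, so we can fix a tame $j$ with $v_j\notin P$. Let $i$ be any tame index with $v_i\in P$. The plane spanned by $v_i$ and $v_j$ is not large, because $P$ is the only large plane containing $v_i$. Its normal vector $u$ therefore satisfies \eqref{eq:tame} for both $i$ and $j$, which gives
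\begin{equation}\label{eq:close}
|h_i-h_j|\leq2\eta m.
\end{equation}

Let $M=\max_u|g_P(u)|$. As we turn from a sector of $P$ on which $g_P=M$ to the opposite sector, we cross rays on which $g_P$ takes each of the values $M-1,M-3,\dots,1-M$. At least $M/2$ of these values are non-negative. Choose one ray for each non-negative value. The chosen rays are orthogonal to distinct vectors $v_i\in P$, since opposite rays have the same value of $|g_P|$. By \eqref{eq:close}, at most $2\eta m+1$ of the corresponding indices are tame. Hence $M/2\leq4\eta m+1$, and so $M\leq9\eta m$.

Thus $g_P(u)^2\leq9\eta m|P|$ for every large plane $P$ and every $u$. Lemma \ref{lem:pairs} and \eqref{eq:large} now give
\[
\frac{\beta m^2}{12}\leq\frac I6\leq X+18\eta m^2\leq19\eta m^2,
\]
which contradicts the choice of $\eta$.
\end{proof}

\begin{remark}
Given a finite non-collinear set of red and blue points in $\R^2$, replace each red point $p$ by the vector $(p,1)$, and each blue point $p$ by $-(p,1)$. A connecting line corresponds to an alternating plane precisely when it contains an odd number of points, and their colours alternate along it. So Theorem \ref{thm:planes} implies the statement at the end of the abstract.
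\end{remark}

\section{The result in all dimensions}\label{sec:higher}

Let $\A$ be a finite set of linear hyperplanes in $\R^r$. It divides $\R^r$ into relatively open cones, called \emph{faces}. The faces of codimension $0$, $1$ and $2$ are its \emph{regions}, \emph{facets} and \emph{ridges}. We write $N_0(\A)$ and $N_1(\A)$ for the numbers of regions and facets. For a face $F$, let $\deg F$ be the number of faces of dimension $\dim F-1$ in its closure, so that the degrees of the regions add up to $2N_1(\A)$.

If $Y$ is an intersection of members of $\A$, then $\A^Y$ denotes the arrangement cut out on $Y$ by the members that do not contain $Y$. In particular, $N_1(\A)=\sum_{H\in\A}N_0(\A^H)$, and $N_0(\A)=N_0(\A\setminus\{H\})+N_0(\A^H)$ for each $H\in\A$. We call $\A$ \emph{essential} if its members intersect only in the origin. In that case every $\A^Y$ is essential too, and the closure of every face $F$ is a pointed cone, so $\deg F\geq\dim F$.

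\subsection{The degrees of the regions}

The average degree is controlled by the following well-known estimate (see \cite{FSTT}).

\begin{lemma}\label{lem:average}
If $\A$ is an essential arrangement in $\R^r$, then $rN_0(\A)/2\leq N_1(\A)\leq rN_0(\A)$.
\end{lemma}

\begin{proof}
The lower bound holds because each region has degree at least $r$. We prove the upper bound for all arrangements, by induction on $|\A|$. Adding a hyperplane $H$ creates $N_0(\A^H)$ facets inside $H$, and cuts at most $N_1(\A^H)$ old facets in two. Hence
\[
N_1(\A)\leq rN_0(\A\setminus\{H\})+N_0(\A^H)+(r-1)N_0(\A^H)=rN_0(\A).\qedhere
\]
\end{proof}

We also need to control the squares of the degrees. The zone theorem of Edelsbrunner, Seidel and Sharir \cite{ESS} bounds their sum by $O_r(|\A|^{r-1})$, but a degenerate arrangement may have far fewer regions than this. We will adapt their method of summing over all deletions, removing a whole parallel class at each step. The starting point is the planar zone theorem \cite{CGL}: in an arrangement of $s$ lines in $\R^2$, the cells that meet a further line have $O(s)$ edges in total.

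Let $\B$ be a finite set of affine hyperplanes in a Euclidean space. Its \emph{rank} is the dimension of the span of their normal vectors. Let $\B^\circ$ be the set of their \emph{directions}, that is, the linear hyperplanes parallel to them. Given a region $U$ of $\B^\circ$, each $G\in\B$ bounds a closed half-space that contains the far part of every ray pointing along a vector in $U$. Let $P_U$ be the intersection of these half-spaces, which is a full-dimensional polyhedron. Let $z(\B)$ be the sum, over all $U$, of the number of facets of $P_U$.

\begin{lemma}\label{lem:zone}
There is an absolute constant $C_0$ such that, if $D\geq2$ and $\B$ has rank at most $D$, then $z(\B)\leq C_0\binom D2N_0(\B^\circ)$.
\end{lemma}

\begin{proof}
By projecting onto the span of the normal vectors, we may assume that the dimension of the space equals the rank. Let $t=|\B^\circ|$. If the rank is at most $1$, then $z(\B)\leq N_0(\B^\circ)$. If the rank is $2$, then $N_0(\B^\circ)=2t$. Keeping only the outermost lines in each direction does not change any $P_U$, so the $P_U$ are distinct unbounded cells in an arrangement of at most $2t$ lines. Each of them meets a side of a large triangle enclosing all the vertices. Three applications of the planar zone theorem give $z(\B)=O(t)$. We choose $C_0$ to cover these cases.

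We now use induction on $t$, for all $D$ at once. We may assume that the rank is exactly $D\geq3$, so that $t\geq3$. Fix $\kappa\in\B^\circ$, and choose $H\in\B$ with direction $\kappa$. Let $\B'$ be obtained from $\B$ by removing all the hyperplanes with direction $\kappa$, and let $\B''=\{G\cap H:G\in\B'\}$, which has rank $D-1$ in $H$. Both have fewer than $t$ directions. Let $z_\kappa$ be the contribution to $z(\B)$ of the facets whose direction is not $\kappa$. We claim that
\begin{equation}\label{eq:delete}
z_\kappa\leq z(\B')+z(\B'').
\end{equation}

Consider a region $U$ of $(\B')^\circ$, and let $P$ be its polyhedron with respect to $\B'$. If $\kappa$ does not meet $U$, then $U$ is also a region of $\B^\circ$, and its polyhedron with respect to $\B$ is the intersection of $P$ with a half-space whose boundary has direction $\kappa$. Its contribution to $z_\kappa$ is at most the number of facets of $P$.

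Otherwise, $\kappa$ cuts $U$ into two regions of $\B^\circ$. Their polyhedra $P^+$ and $P^-$ are obtained from $P$ in the same way, and they lie on opposite closed sides of $H$. Also, $U\cap\kappa$ is a region of $(\B'')^\circ$, with polyhedron $P\cap H$. Each facet of $P^+$ or $P^-$ that is counted in $z_\kappa$ lies in a facet $F$ of $P$, and $F$ contains at most one facet of each. If it contains one of each, then $F$ has points strictly on both sides of $H$. In that case $F\cap H$ is a facet of $P\cap H$, and it determines $F$, since it meets the relative interior of $F$. So the contribution of $P^+$ and $P^-$ is at most the total number of facets of $P$ and $P\cap H$. This proves \eqref{eq:delete}.

Write $N=N_0(\B^\circ)$ and $N_\kappa=N_0((\B'')^\circ)$, so that $N_0((\B')^\circ)=N-N_\kappa$. By \eqref{eq:delete} and the induction hypothesis,
\[
z_\kappa\leq C_0\binom D2(N-N_\kappa)+C_0\binom{D-1}2N_\kappa=C_0\binom D2N-C_0(D-1)N_\kappa.
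\]
We sum this over $\kappa$. On the left we get $(t-1)z(\B)$. By Lemma \ref{lem:average}, we have $\sum_\kappa N_\kappa=N_1(\B^\circ)\geq DN/2$, so on the right we get at most $(t-1)C_0\binom D2N$.
\end{proof}

\begin{cor}\label{cor:squares}
There is an absolute constant $C_1$ such that every essential arrangement $\A$ in $\R^r$, with $r\geq2$, satisfies $\sum_T(\deg T)^2\leq C_1r^2N_1(\A)$, where $T$ runs over the regions.
\end{cor}

\begin{proof}
Fix $H\in\A$ and one of its open sides. Let $E$ be a translate of $H$ on that side, and let $\B=\{G\cap E:G\in\A,\ G\neq H\}$, so that $\B^\circ=\A^H$. Each region $U$ of $\A^H$ is a facet of exactly one region $T$ on the chosen side, and $\overline T\cap E=P_U$. The other facets of $T$ correspond to the facets of $P_U$. By Lemma \ref{lem:zone}, the degrees of these regions add up to at most $(C_0\binom r2+1)N_0(\A^H)$. Summing over $H$ and its two sides counts each region $T$ exactly $\deg T$ times.
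\end{proof}

\subsection{From planes to replies}

We now return to the game. Replacing $\R^d$ by the span of the $v_i$ changes neither $R$ nor $K$, so we may assume that $\A=\{v_1^\perp,\dots,v_m^\perp\}$ is an essential arrangement in $\R^r$, with $r\geq3$. Its regions are the replies. The orthogonal complement of a ridge $\rho$ is a plane $\Pi(\rho)$, and $\rho$ lies in exactly $|\Pi(\rho)|$ members of $\A$. We call $\rho$ \emph{alternating} if $\Pi(\rho)$ is.

\begin{lemma}\label{lem:local}
Every non-alternating ridge lies in the closure of a decisive reply.
\end{lemma}

\begin{proof}
Let $\Pi=\Pi(\rho)$, and suppose that $|f|\leq1$ on all the $2|\Pi|$ regions around $\rho$. Crossing $v_i^\perp$ changes $f$ by $2w_i$, so $w_i=1$ for every $v_i\in\Pi$. Hence $f-g_\Pi$ takes the same value on all these regions. They correspond to the sectors of $\Pi$, so the values of $g_\Pi$ lie in an interval of length $2$. Since $g_\Pi$ is odd, it follows that $\Pi$ is alternating.
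\end{proof}

In the next proof, we pass from sums of squares to a bound on a family of regions by the Cauchy--Schwarz inequality, as in the work of Aronov, Matou\v sek and Sharir \cite{AMS}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $N_1=N_1(\A)$, let $L$ be the number of non-alternating ridges, and let $J=\sum_\rho|\Pi(\rho)|$, where $\rho$ runs over all the ridges. Applying Lemma \ref{lem:average} inside each hyperplane gives
\begin{equation}\label{eq:J}
J=\sum_{H\in\A}N_1(\A^H)\geq\frac{r-1}2N_1\geq\frac r3N_1.
\end{equation}

Let $\tau$ be a face of codimension three (the origin, if $r=3$). The vectors $v_i$ in the three-dimensional space $\tau^\perp$ span that space. For each plane $\Pi\subset\tau^\perp$, exactly two ridges $\rho$ with $\Pi(\rho)=\Pi$ have $\tau$ in their closure, and these are all the ridges with $\tau$ in their closure. We apply Theorem \ref{thm:planes} to the vectors in $\tau^\perp$, and sum over $\tau$, to obtain
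\[
\sum_{\rho\text{ non-alternating}}\deg\rho\ \geq\ c_1\sum_\rho|\Pi(\rho)|\deg\rho\ \geq\ c_1(r-2)J.
\]
The ridges with a given plane $\Pi$ are the regions of $\A^{\Pi^\perp}$, so their average degree is at most $2(r-2)$, by Lemma \ref{lem:average}. The left-hand side is therefore at most $2(r-2)L$, and we get $L\geq c_1J/2$.

Let $\F$ be the set of facets that border a decisive reply. By Lemma \ref{lem:local}, every non-alternating ridge lies in the closure of a member of $\F$. Using Corollary \ref{cor:squares} inside each hyperplane, we find that
\[
\Big(\frac{c_1J}2\Big)^2\leq\Big(\sum_{F\in\F}\deg F\Big)^2\leq|\F|\sum_{H\in\A}C_1r^2N_1(\A^H)=C_1r^2J\,|\F|.
\]
By \eqref{eq:J}, this gives $|\F|\geq c_2N_1/r$, where $c_2=c_1^2/(12C_1)$. There are $2K$ decisive replies, so Corollary \ref{cor:squares}, applied to $\A$ itself, gives
\[
\Big(\frac{c_2N_1}r\Big)^2\leq\Big(\sum_{T\text{ decisive}}\deg T\Big)^2\leq2K\cdot C_1r^2N_1.
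\]
Finally, $N_1\geq rR/2$ by Lemma \ref{lem:average}, and so $K\geq c_2^2R/(4C_1r^3)$.
\end{proof}

\section{How few winning replies can Bob have?}\label{sec:few}

\subsection{Lower bounds}

The quantity $K$ depends only on the vectors $v_i$ and the weights $w_i$, and our bound on it holds for any pairwise non-parallel vectors, not all coplanar, with positive integer weights. This lets us reduce to three dimensions. Project the $v_i$ orthogonally onto a generic three-dimensional subspace $Y$ of their span, so that every linearly independent set of at most three of them stays independent. This preserves $m$ and $k$, and does not change $f$ on $Y$. Distinct regions of the new arrangement have distinct sign patterns, so they lie in distinct replies. Hence the projection cannot increase $K$.

\begin{proof}[Proof of Theorem \ref{thm:mk}]
For the lower bound, we may assume that $r=3$. Each $v_i^\perp$ contains two facets for each plane through $v_i$, so $N_1(\A)=2I$. By Lemma \ref{lem:average} and Theorem \ref{thm:classical}(ii), we have $R\geq2I/3\geq\beta mk$, and Theorem \ref{thm:main} gives $K\geq c\beta mk/27$.

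For the upper bound, the $m-k$ coplanar vectors give $2(m-k)$ regions. When $r=3$, each further vector adds at most $2(m-1)$ regions. Hence $R\leq4mk$ and $W\leq2mk$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:exact}]
We prove the bound for $K$. We may assume that $r=3$ and $K\leq m/2$. By Theorem \ref{thm:mk}, $k$ is then bounded by an absolute constant.

Identifying opposite directions turns $\A$ into an arrangement of lines $\ell_1,\dots,\ell_m$ in the projective plane, with exactly $K$ decisive cells. There is a point $p$ on $m-k$ of the lines. We call these the \emph{pencil lines}, and call the other $k$ the \emph{extra lines}. Let $Z$ be the number of pairs consisting of a decisive cell and one of its edges on a pencil line. Each cell is a convex polygon lying between two consecutive pencil lines, so $Z\leq2K$.

Call a pencil line \emph{clean} if no two extra lines meet on it. At least $m-k-\binom k2$ pencil lines are clean. Let $p,q_1,\dots,q_k$ be the vertices on a clean line, in cyclic order. Each $q_j$ lies on exactly two lines, so by Observation \ref{obs:alt} and Lemma \ref{lem:local} it is a corner of a decisive cell. This cell has one of the two edges of the clean line at $q_j$ as an edge. Hence each clean line contributes at least $1$ to $Z$. If $k\geq3$, then no edge joins $q_1$ to $q_3$, so it contributes at least $2$.

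For large $m$, the case $k\geq3$ would give $Z>m\geq2K$, which is impossible. If $k=1$, then $Z\geq m-1$, so $K\geq\lceil(m-1)/2\rceil$, which is enough. If $k=2$, then $Z\geq m-3$, which is enough when $m$ is odd.

It remains to consider the case where $k=2$ and $m$ is even. It suffices to show that $Z\geq m-1$. If all the weights equal $1$, then $f$ takes an even value on every region, and the values on the two sides of a facet are different. So every edge borders a decisive cell. Each pencil line has at least two edges, which gives $Z\geq2(m-2)$.

Otherwise, $w_i\geq2$ for some $i$. Crossing $v_i^\perp$ changes $f$ by at least $4$, so every edge on $\ell_i$ borders a decisive cell. An extra line has at least $m-2$ edges, no two of them on the same cell. As $K\leq m/2$, the line $\ell_i$ must be a pencil line. If it is clean, then it has three edges and there are at least $m-4$ other clean lines. If it is not clean, then it has two edges and there are $m-3$ clean lines. In both cases $Z\geq m-1$.
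\end{proof}

\subsection{Examples}

We complete the proof of Theorem \ref{thm:exact} by giving examples in $\R^3$. Embedding them in $\R^d$ does not change $W$. In each example the origin is a voter, so a reply is winning exactly when $f\geq2$ on it. For even $q\geq2$, let $\chi_q$ be the indicator function of $(1,2)\cup(3,4)\cup\dots\cup(q-1,q)$, and note that
\[
\sum_{j=1}^q(-1)^{j-1}\sgn(s-j)=2\chi_q(s)\qquad\text{for }s\notin\{1,\dots,q\}.
\]

First let $m\geq5$ be odd, and put $q=m-3$. Let $S$ consist of the origin, the points $(-1)^{j-1}(1,0,-j)$ for $1\leq j\leq q$, and the points $(0,1,-1)$, $(0,-1,2)$ and $(0,0,-1)$. There are $m$ uneven lines, and they span $\R^3$. Every reply lies in $\{u_3>0\}$ or in $\{u_3<0\}$, and away from the hyperplanes we have
\[
f(u_1,u_2,1)=2\chi_q(u_1)+2\chi_2(u_2)-1.
\]
Thus $f=3$ on exactly $q/2$ replies in $\{u_3>0\}$, and $f=\pm1$ on the others. As $f$ is odd, $f\leq1$ on the replies in $\{u_3<0\}$. Hence $W=(m-3)/2$. We also note that $R=6(m-2)$.

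Now let $m\geq4$ be even, and put $q=m-2$. Let $S$ consist of the origin, the points $(-1)^j(1,0,-j)$ for $1\leq j\leq q$, and the points $(0,1,0)$, $(0,0,1)$ and $(0,0,2)$. Again there are $m$ uneven lines spanning $\R^3$, one of which has weight $2$. This time
\[
f(u_1,u_2,1)=2-2\chi_q(u_1)+\sgn u_2,
\]
which equals $3$ on $q/2+1$ replies in $\{u_3>0\}$, and $\pm1$ on the others. Hence $W=m/2$, and Theorem \ref{thm:exact} is proved.

\begin{remark}\label{rem:plane}
For coplanar uneven lines, one winning reply does not force any others. Let $q\geq4$ be even, and let $\sigma_1,\dots,\sigma_q$ be the sequence $1,1,-1,-1$ followed by copies of $1,-1$. Let $S\subset\R^2$ consist of the origin, the point $(0,-1)$ and the points $\sigma_j(1,-j)$. As $u_1$ increases, $f(u_1,1)$ takes the values $-1,1,3,1,-1$ on successive replies, and then alternates between $1$ and $-1$. So $W=1$, while $R=2(q+1)$.
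\end{remark}

\begin{remark}
We have not determined the best constant in Theorem \ref{thm:main}, and we do not know whether the factor $r^{-3}$ can be removed. The first example, with $m=5$, has six voters and $18$ replies, only one of which wins. So the proportion that can be guaranteed in three dimensions is at most $1/18$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AMS} B.~Aronov, J.~Matou\v sek and M.~Sharir. On the sum of squares of cell complexities in hyperplane arrangements. \emph{J. Combin. Theory Ser. A}, 65:311--321, 1994.

\bibitem{Beck} J.~Beck. On the lattice property of the plane and some problems of Dirac, Motzkin and Erd\H os in combinatorial geometry. \emph{Combinatorica}, 3:281--297, 1983.

\bibitem{BGM} M.~de Berg, J.~Gudmundsson and M.~Mehr. Faster algorithms for computing plurality points. In \emph{32nd International Symposium on Computational Geometry}, LIPIcs 51, 32:1--32:15, 2016.

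\bibitem{CGL} B.~Chazelle, L.~J.~Guibas and D.~T.~Lee. The power of geometric duality. \emph{BIT}, 25:76--90, 1985.

\bibitem{ESS} H.~Edelsbrunner, R.~Seidel and M.~Sharir. On the zone theorem for hyperplane arrangements. \emph{SIAM J. Comput.}, 22:418--429, 1993.

\bibitem{FSTT} K.~Fukuda, S.~Saito, A.~Tamura and T.~Tokuyama. Bounding the number of $k$-faces in arrangements of hyperplanes. \emph{Discrete Appl. Math.}, 31:151--165, 1991.

\bibitem{GT} B.~Green and T.~Tao. On sets defining few ordinary lines. \emph{Discrete Comput. Geom.}, 50:409--468, 2013.

\bibitem{KL} M.~E.~Kroeker and B.~Lund. Ordinary lines, point degrees, and matroid density. arXiv:2610.21415, 2026.

\bibitem{PP} J.~Pach and R.~Pinchasi. Bichromatic lines with few points. \emph{J. Combin. Theory Ser. A}, 90:326--335, 2000.

\bibitem{Plott} C.~R.~Plott. A notion of equilibrium and its possibility under majority rule. \emph{Amer. Econ. Rev.}, 57:787--806, 1967.

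\bibitem{Sty} S.~Stylianou. A two-player voting game in Euclidean space. arXiv:2504.01713, 2025.

\bibitem{ST} E.~Szemer\'edi and W.~T.~Trotter. Extremal problems in discrete geometry. \emph{Combinatorica}, 3:381--392, 1983.

\bibitem{WLWC} Y.-W.~Wu, W.-Y.~Lin, H.-L.~Wang and K.-M.~Chao. Computing plurality points and Condorcet points in Euclidean space. In \emph{Algorithms and Computation (ISAAC 2013)}, Springer, 2013.

\bibitem{Zeeuw} F.~de Zeeuw. Ordinary lines in space. arXiv preprint, 2018.

\end{thebibliography}

\end{document}
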